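# Approximating the Bin-Packing Function Polyhedron within 3/2

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how closely the Bin-Packing Function polyhedron $Q$ of Benhamiche, Mahjoub, Perrot and Uchoa can be approximated when the routing variables $x$ are kept exact and the number of modules $y$ may be multiplied by a constant. We show that their inequalities have worst-case ratio 2, even together with the Dantzig–Wolfe relaxation. We then give an explicit extended formulation with ratio 3/2. It yields a polynomial-time algorithm that either separates a point $(x,y)$ from $Q$ or certifies that $(x,3y/2)\in Q$. For demands encoded in binary, no smaller constant can be achieved in polynomial time unless P = NP.

*Keywords:* Capacitated Network Design, Bin-Packing, Extended Formulations, Separation, Approximation.

## 1 Introduction

In an optical network, capacity is bought in identical modules, and a demand must travel inside a single module on each link of its path. The number of modules needed on a link is thus the optimum of a Bin-Packing problem whose items are chosen by the routing.

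More precisely, let $G=(V,A)$ be a network in which any number of modules of capacity $C$ may be installed on an arc $ij$, at cost $c_{ij}\ge0$ each. Every commodity $k\in K$ has an origin, a destination and a demand $0<D^k\le C$. The *Capacitated Network Design* (CND) problem asks for a routing of minimum cost, which we assume to exist. Let $BP(S)$ be the number of modules needed by $S\subseteq K$, and let $\chi^S$ be the incidence vector of $S$. Benhamiche, Mahjoub, Perrot and Uchoa [4] describe each arc by the *Bin-Packing Function polyhedron*
$$Q=\operatorname{conv}\{(\chi^S,y): S\subseteq K,\ y\in\mathbb Z,\ y\ge BP(S)\}.$$
They give valid inequalities for $Q$, developed further in [5], and use them in a branch-and-cut algorithm.

We ask how much of $Q$ these inequalities capture, and how much any efficient method can capture. In the spirit of Goemans [12], we say that a relaxation $R\supseteq Q$ has *ratio at most $\rho$* if
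$$(x,y)\in R\quad\Longrightarrow\quad(x,\rho y)\in Q .$$
Since $x$ is unchanged, this guarantee passes from one arc to any network.

The answers are 2 and 3/2, respectively. The capacity constraint and the inequalities $x_k\le y$ already have ratio 2, and the inequalities of [4] do not improve this worst case (Theorem 2.3). Our main result is a formulation with ratio 3/2 (Theorem 4.6), which can be used in polynomial time (Theorem 5.1). For binary data this constant is optimal unless P = NP. To our knowledge, no ratio below 2 was known for a tractable relaxation of $Q$.

The closest earlier results concern Bin-Packing algorithms. Simchi-Levi [19] proved that First Fit Decreasing has absolute ratio 3/2, which deals with integral $x$. Epstein [8] obtained the same ratio for Bin-Packing with rejection, that is, for linear optimization over $Q$. Her guarantee loses the factor 3/2 on both the modules and the rejection costs, whereas ours loses it on the modules only (Corollary 5.2). The additive guarantees of [14,18] are stronger when many modules are needed. They do not cover arcs with few modules, where the worst cases occur.

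Our formulation combines several known tools:

- Balas' description of a union of polytopes [2];
- a disjunction on the number of modules, as in [11], and one on a distinguished item, as in [6];
- dual feasible weights [10,17];
- the knapsack-cover inequalities of Carr, Fleischer, Leung and Phillips [7].

Section 2 measures the known inequalities. Section 3 presents the new formulation, and Section 4 determines its ratio. Section 5 deals with algorithms and hardness. All results are worst-case statements, and we report no experiments.

## 2 Aggregated formulation and known inequalities

The aggregated formulation of [4] minimizes $\sum_{ij\in A}c_{ij}y_{ij}$, subject to flow conservation for every commodity and $(x_{ij},y_{ij})\in Q$ for every arc. We denote the value of its linear relaxation by $Z_Q$. This is the best bound obtainable from inequalities valid for $Q$.

From now on we fix an arc. Put $s_k=D^k/C$, and number $K=\{1,\dots,n\}$ so that $s_1\ge\dots\ge s_n$. We write $[k]=\{1,\dots,k\}$, $w(S)=\sum_{k\in S}w_k$ and $wx=\sum_k w_kx_k$. For $x\in[0,1]^K$, let
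$$f(x)=\min\{y:(x,y)\in Q\}.$$
Equivalently, $f(x)$ is the least value of $\mathbb E[BP(S)]$ over random sets $S$ with *marginals* $x$, meaning that $\Pr(k\in S)=x_k$ for all $k$. The function $f$ is convex and nondecreasing, and $f(\chi^S)=BP(S)$.

The inequalities considered in [4] are the capacity constraint
$$sx\le y \tag{1}$$
and the valid inequalities of the forms
$$x(S)\le y+p,\qquad x(S)\le qy. \tag{2}$$

We shall construct random sets by systematic sampling [15]. Let $X_k=x([k])$, with $X_0=0$. For $u\in[0,1)$, define
$$S_u(x)=\{k: [X_{k-1},X_k)\text{ meets }u+\mathbb Z\}.$$
For uniform $u$, this set has marginals $x$ and takes at most $n+1$ values. Moreover,
$$|S_u(x)\cap[k]|=\lceil X_k-u\rceil . \tag{3}$$

**Lemma 2.1** *Let $w_1\ge\dots\ge w_n\ge0$ and $S=S_u(x)$. Then $w(S)\ge wx-w_1$. If $S$ has first element $e$ and $w_e>0$, then*
$$w(S)<wx+(1-u)w_e .$$

**Proof.** With $w_{n+1}=0$, summation by parts gives
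$$w(S)-wx=\sum_{k=1}^n(w_k-w_{k+1})\bigl(|S\cap[k]|-X_k\bigr).$$
By (3), the second factor lies in $[-u,1-u)$. It is nonpositive for $k<e$. Both bounds follow. □

**Proposition 2.2** *The relaxation defined by (1), $0\le x\le1$ and $x_k\le y$ for $k\in K$ has ratio at most 2.*

**Proof.** Suppose first that $y\ge1$, and write $S_u=S_u(x)$. By (3), for all $u,v$, the $(i+1)$-st commodity of $S_u$ is no larger than the $i$-th commodity of $S_v$. Hence $BP(S_u)\le BP(S_v)+1$. If some $S_v$ fits in one module, then $f(x)\le2\le2y$.

Otherwise every $S_u$ needs at least two modules. Any two modules of an optimal packing have total load above 1, so $BP(S_u)\le2s(S_u)$. Taking expectations gives $f(x)\le2sx\le 2y$.

For $0<y<1$, apply this to $(x/y,1)$ and use convexity to get $f(x)\le yf(x/y)\le2y$. For $y=0$ we have $x=0$. □

The next theorem shows that large classes of inequalities cannot improve this ratio. It is a counterpart of negative results for the minimum knapsack problem in its natural variables; see [9] and the references there.

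**Theorem 2.3** *Let $\theta=1/\ell$ for an integer $\ell\ge4$, and let $h$ be a sufficiently large integer. There is an instance with $4h+1$ commodities with the following property. Consider any relaxation defined by $0\le x\le1$ and by valid inequalities $ax\le qy+p$ of these kinds:*

1. *inequalities with $p=0$;*
2. *inequalities valid for the splittable arc set $\{(x,y)\in[0,1]^K\times\mathbb Z_+:sx\le y\}$;*
3. *inequalities with $a$ integral and $a_k\le\theta h$ for all $k$;*
4. *at most $2^h$ other inequalities, chosen arbitrarily.*

*Then its ratio is at least $(2-3\theta)/(1+\theta)$.*

The first kind contains (1) and describes the Dantzig–Wolfe relaxation, in which the knapsack of each module is convexified. The second contains the residual capacity inequalities [1,16]. The third contains (2), and every valid inequality $x(S)\le qy+p$.

**Proof.** Let $C=2h^2+2h$. Take one commodity $g$ of demand $C/2$, a set $K_1$ of $2h$ commodities of demand 1, and a set $K_2$ of $2h$ commodities of demand $h$. The set $K_1\cup K_2$ fits in one module.

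For $F\subseteq K_2$ with $|F|=h$, the set $Y_F=\{g\}\cup K_1\cup F$ has demand $C+h$. A subset of $Y_F$ fits in one module exactly when it omits $g$, a member of $F$, or at least $h$ members of $K_1$. Therefore
$$y\ge2-(1-x_g)-\sum_{k\in F}(1-x_k)-\frac1h\sum_{k\in K_1}(1-x_k)$$
is valid for $Q$. Let $x^F$ equal 1 on $F$, $1-\theta$ on $\{g\}\cup K_1$, and 0 elsewhere. Then $f(x^F)\ge2-3\theta$. It suffices to find $F$ such that $(x^F,1+\theta)$ belongs to the relaxation.

Every valid inequality has $q\ge0$. It remains valid when its negative coefficients $a_k$ are replaced by 0, because $f$ is nondecreasing. For kinds 1 and 3 we may thus assume $a\ge0$.

*Kind 1.* Deleting a uniformly chosen member of $F$ from $Y_F$ shows that $(1-1/h)\,a(Y_F)\le q$. Hence $ax^F\le(1+\theta)q$ for $h\ge\ell+1$.

*Kind 2.* The demand of $x^F$ is $C+h-\theta(h^2+3h)\le C$. So $(x^F,1)$ lies in the splittable arc set.

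*Kind 3.* If $a$ vanishes on $h$ members of $K_1$, deleting them from $Y_F$ gives $ax^F\le a(Y_F)\le q+p$. Otherwise $a(K_1)\ge h$, and
$$ax^F\le a(Y_F)-\theta h\le a(Y_F\setminus\{g\})\le q+p .$$

*Kind 4.* Suppose that $|F\setminus F'|\ge\ell$. With probability $1-\theta$, take $Y_F$ less a uniformly chosen member of $F\setminus F'$. With probability $\theta$, take $K_1\cup K_2$. Every outcome fits in one module. A member of $F\setminus F'$ is omitted with probability at most $1/\ell=\theta$, so the marginals are at least $(1-\theta)x^F+\theta x^{F'}$. Consequently, no valid inequality cuts off both $(x^F,1+\theta)$ and $(x^{F'},1+\theta)$.

For fixed $F'$, at most $(h+1)^{2\ell}$ sets $F$ satisfy $|F\setminus F'|<\ell$. Each inequality therefore cuts off at most that many of our points. Since $2^h(h+1)^{2\ell}<\binom{2h}{h}$ for large $h$, some point remains. □

## 3 Disjunctive formulation and Bin-Packing

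Call $t$ a *threshold* if $t=1/2$, or if $t=s_k\le1/2$ for some $k$. For each threshold, define weights
$$w^t_k=\begin{cases}
0&\text{if }s_k<t,\\
1&\text{if }s_k>1-t,\\
s_k&\text{if }t\le s_k\le1-t\text{ and }t\le1/4,\\
1/4&\text{if }t\le s_k\le(1-t)/2\text{ and }t>1/4,\\
1/2&\text{otherwise.}
\end{cases}$$
For $t\le1/4$, these are the weights underlying the Martello–Toth bound [10,17]. They are nonincreasing in $k$ for every $t$.

A set $B$ is *$t$-full* if all its members have size at least $t$ and $s(B)>1-t$. We write $\tau=\min(t,1/4)$.

**Lemma 3.1** *For every threshold $t$:*

(i) *if $s(B)\le1$, then $w^t(B)\le1$;*

(ii) *if $s_k\ge t$, then $w^t_k\ge\tau$, and every $t$-full set $B$ has $w^t(B)\ge1-\tau$;*

(iii) *if $B$ is $t$-full, $e\in B$ and $s_e\le1-t$, then $w^t(B)\ge w^t_e+\tau$.*

**Proof.** (i) If $B$ has a member larger than $1-t$, all its other members have weight 0. Suppose it has none. For $t\le1/4$, we then have $w^t(B)\le s(B)$. For $t>1/4$, at most three members have positive weight, each at most $1/2$. If there are three, at most one exceeds $(1-t)/2$ in size, so the total weight is at most 1.

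(ii) The first assertion is immediate. For $t\le1/4$, a $t$-full set has $w^t(B)\ge s(B)$. For $t>1/4$, a $t$-full set with one member has weight 1, and one with at least three members has weight at least $3/4$. If it has two members, one is larger than $(1-t)/2$, so again the weight is at least $3/4$.

(iii) The set $B$ has a second member, to which (ii) applies. □

By (i), every set that fits in $m$ modules satisfies
$$w^tx\le m\qquad\text{for all thresholds }t. \tag{4}$$

We now define polytopes in $[0,1]^K$, called *pieces*. Each has a *level*, which stands for the number of modules. At levels 1 and 2, a piece also specifies the first commodity $j$ that is present.

- **Level 0.** The piece is $R_0=\{0\}$.
- **Level 1.** For $j\in K$, let $b_j=1-s_j$ and $N_j=\{k>j:s_k\le b_j\}$. The piece $R_{1,j}$ is defined by $x_j=1$, by $x_k=0$ outside $N_j\cup\{j\}$, by $\sum_{k\in N_j}s_kx_k\le b_j$, and by the knapsack-cover inequalities
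$$\sum_{k\in T}\min(s_k,r)(1-x_k)\ge r\qquad\text{for }T\subseteq N_j\text{ with }r:=s(T)-b_j>0. \tag{5}$$
- **Level 2.** For $j\in K$, the piece $R_{2,j}$ is defined by $x_j=1$, by $x_k=0$ for $k<j$, and by (4) with $m=2$.
- **Level $m$, for $3\le m\le n$.** The piece $R_m$ is defined by (4).

Index the pieces by $\pi$, and let $m_\pi$ be the level of $R_\pi$. Let $R$ be the projection on $(x,y)$ of the system
$$x=\sum_\pi x^\pi,\qquad y\ge\sum_\pi m_\pi\lambda_\pi,\qquad\sum_\pi\lambda_\pi=1,\qquad\lambda\ge0,\qquad x^\pi\in\lambda_\pi R_\pi. \tag{6}$$
The last condition denotes the linear constraints of $R_\pi$, including its bounds, with their constants multiplied by $\lambda_\pi$. System (6) has $O(n^2)$ variables and, apart from (5), $O(n^2)$ constraints.

**Proposition 3.2** *$Q\subseteq R$.*

**Proof.** It suffices to place each $\chi^S$ in a piece of level $m=BP(S)$. For $m=0$ this is clear. For $m\ge2$ it follows from (4), taking $j=\min S$ when $m=2$.

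For $m=1$, let $j=\min S$. Then $S\setminus\{j\}$ is contained in $N_j$ and has size at most $b_j$. Thus $s(T\setminus S)\ge r$ for every set $T$ in (5), which implies that inequality. □

Only a few of the inequalities (5) will be needed at any given point. The *test inequality* of a point $x$ in $R_{1,j}$ is (5) for
$$T=\{k\in N_j:x_k>1/2\}.$$
We use the same definition when $x$ is not known to satisfy (5), and regard the inequality as satisfied if $s(T)\le b_j$.

A solution is *admissible* if it satisfies all constraints of (6) other than (5), and if $x^{1,j}/\lambda_{1,j}$ satisfies its test inequality whenever $\lambda_{1,j}>0$. Every solution of (6) is admissible, and admissibility can be checked in polynomial time.

## 4 Polyhedral analysis

We prove that $f\le3m/2$ on every piece of level $m$.

### 4.1 Two or more modules

The *greedy packing* into $M$ modules takes the commodities by increasing index and puts each in the first module with enough room. It fails if some commodity fits nowhere.

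**Lemma 4.1** *Let $x\in[0,1]^K$ satisfy (4), and let $M\ge m\ge1$ be integers. Suppose that the greedy packing of $S_u(x)$ into $M$ modules first fails at $k$. Then $t=s_k$ is a threshold, and all $M$ modules are $t$-full.*

**Proof.** Every module has load above $1-s_k$ and contains only commodities of size at least $s_k$. It remains to exclude $s_k>1/2$. In that case $S_u(x)$ has at least $M+1$ commodities larger than $1/2$. But such commodities form an initial segment of $K$, whose $x$-sum is at most $m$ by (4) with $t=1/2$. By (3), at most $m$ of them belong to $S_u(x)$. □

**Proposition 4.2** *If $m\ge3$ and $x\in R_m$, then $f(x)\le3m/2$.*

**Proof.** Suppose that the greedy packing of $S=S_u(x)$ into $M\ge m$ modules fails. Take $t$ from Lemma 4.1 and put $w=w^t$. Let $e=\min S$, and let $B$ be the module containing $e$.

Each of the other $M-1$ modules has weight at least $1-\tau$, and the commodity that did not fit has weight at least $\tau$. Put $\beta=w(B)-(1-u)w_e\ge0$. Lemma 2.1 and $\tau\le1/4$ give
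$$m\ge wx>(M-1)(1-\tau)+\tau+\beta\ge\frac{3M-2}{4}+\beta. \tag{7}$$

We claim that $\beta\ge1/2$ when $u\ge1/2$. If $s_e>1-t$, this follows from $w_e=1$. Otherwise Lemma 3.1 gives both $w(B)\ge1-\tau$ and $w(B)\ge w_e+\tau$. Their average is $w(B)\ge(1+w_e)/2$, which proves the claim.

For $M=\lceil3m/2\rceil$ we have $(3M-2)/4\ge m$: for $m=3$ the left side is $13/4$, and for $m\ge4$ it is at least $9m/8-1/2\ge m$. By (7), this number of modules suffices for every $u$.

For $M=\lfloor3m/2\rfloor$ we have $3M/4\ge(9m-3)/8\ge m$. By (7) and the claim, this number suffices for $u\ge1/2$. The expected number of modules is therefore at most
$$\tfrac12\lceil3m/2\rceil+\tfrac12\lfloor3m/2\rfloor=3m/2.\qquad\square$$

At level 2, the estimate (7) is too weak. Fixing the first commodity supplies the missing amount.

**Proposition 4.3** *If $x\in R_{2,j}$, the greedy packing places every $S_u(x)$ in three modules. In particular, $f(x)\le3$.*

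**Proof.** Suppose that it fails on $S=S_u(x)$. Take $t$ from Lemma 4.1 and put $w=w^t$. We have $S=\{j\}\cup S_u(x-\chi^{\{j\}})$. Let $e$ be the second element of $S$. Both $j$ and $e$ have been packed. Applying Lemma 2.1 to $x-\chi^{\{j\}}$ gives
$$w(S\setminus\{e\})<wx\le2. \tag{8}$$

Suppose that $s_e>1-t$. Then $w_j=w_e=1$, and $j$ and $e$ occupy different modules. Counting $j$, the third module and the commodity that did not fit, we obtain
$$w(S\setminus\{e\})\ge1+(1-\tau)+\tau=2 .$$

Suppose now that $s_e\le1-t$. By Lemma 3.1(iii), the rest of the module of $e$ has weight at least $\tau$. Adding the other two modules and the commodity that did not fit, we obtain
$$w(S\setminus\{e\})\ge\tau+2(1-\tau)+\tau=2 .$$
Both cases contradict (8). □

### 4.2 One module

Fix $j$, and write $N=N_j$ and $b=b_j$. We shall mix outcomes that use one module with outcomes that use two. The parameter $\alpha$ below equals 2, except in Corollary 5.4.

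**Proposition 4.4** *Let $\alpha\ge2$, and let $x$ satisfy the constraints of $R_{1,j}$, except possibly (5). Suppose that some random set $I\subseteq N$ has $s(I)\le b$ in every outcome, and*
$$\Pr(k\notin I)\le\alpha(1-x_k)\qquad\text{for all }k\in N .$$
*Then $f(x)\le2-1/\alpha$.*

**Proof.** Write $\mu_k=\Pr(k\in I)$ for $k\in N$, so that $\mu_k\ge\alpha x_k-(\alpha-1)$. Whenever $\mu_k>\alpha x_k$, delete $k$ from part of the outcomes until equality holds.

Next, take the members $k$ of $N$ in turn. Add $k$ to outcomes in which it is absent and $s(I)+s_k\le b$, until $\mu_k=\alpha x_k$ or no such outcome is left. Each of these operations splits at most one outcome. During this second phase the sets only grow. At the end we therefore have:

$(*)$ if $\mu_k<\alpha x_k$, then every outcome satisfies $k\in I$ or $s(I)+s_k>b$.

Define $x'_k=(\alpha x_k-\mu_k)/(\alpha-1)$ for $k\in N$, and $x'_k=0$ elsewhere. The bounds on $\mu$ give $x'\in[0,1]^K$.

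We claim that $sx'\le1$. Suppose first that some outcome has $s(I)\le b-s_j$. Since $s_k\le s_j$ on $N$, property $(*)$ shows that this outcome contains the support of $x'$. Hence $sx'\le s(I)\le1$. Otherwise $\mathbb E[s(I)]\ge b-s_j$, and
$$sx'\le\frac{\alpha b-(b-s_j)}{\alpha-1}=b+\frac{s_j}{\alpha-1}\le1 .$$

Let $J=S_u(x')$ for uniform $u$. If $J$ is nonempty, its first element $e$ fits in a module with $j$, because $e\in N$. By Lemma 2.1, $s(J\setminus\{e\})\le sx'\le1$. Thus $J\cup\{j\}$ always fits in two modules.

Finally, take $I\cup\{j\}$ with probability $1/\alpha$, and $J\cup\{j\}$ otherwise. The marginals are exactly $x$, and the expected number of modules is at most $2-1/\alpha$. □

The following lemma is the rounding argument of [7], expressed by systematic sampling.

**Lemma 4.5** *If $x$ satisfies its test inequality, the random set required in Proposition 4.4 exists for $\alpha=2$.*

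**Proof.** Let $T=\{k\in N:x_k>1/2\}$. For $k\in N\setminus T$, the required bound holds for any $I$. If $s(T)\le b$, take $I=T$.

Otherwise let $r=s(T)-b$ and $w_k=\min(s_k,r)$. Put $z_k=2(1-x_k)$ on $T$ and $z_k=0$ elsewhere. Then $z\in[0,1]^K$, and the test inequality gives $wz\ge2r$. By Lemma 2.1, every set $L=S_u(z)$ satisfies
$$s(L)\ge w(L)\ge2r-r=r .$$
So $I=T\setminus L$, for uniform $u$, has the required properties. □

**Theorem 4.6** *The relaxation $R$ has ratio at most $3/2$. More precisely, from any rational admissible solution one can construct, in polynomial time, a distribution over packings with marginals exactly $x$ and at most $3y/2$ modules in expectation.*

**Proof.** Choose a piece $\pi$ with probability $\lambda_\pi$. At level 0, output the empty packing. At the other levels, apply to $x^\pi/\lambda_\pi$ Proposition 4.2, Proposition 4.3, or Proposition 4.4 with Lemma 4.5.

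The resulting marginals are $\sum_\pi x^\pi=x$. The expected number of modules is at most $\frac32\sum_\pi m_\pi\lambda_\pi\le3y/2$. Each piece contributes $O(n)$ outcomes, whose packings and probabilities are given explicitly by the proofs. □

The ratio is attained. For seven commodities of size $2/7$, the all-ones vector lies in $R_{2,1}$, while three modules are needed.

## 5 Computational complexity

We encode all data in binary. Admissibility allows us to avoid the exact separation of (5), following the use of knapsack-cover inequalities in [7].

**Theorem 5.1** *Given a rational point $(x,y)$ with $x\in[0,1]^K$, one can find in polynomial time either*

(i) *an inequality in the variables $(x,y)$ that is valid for $Q$ and violated by this point, or*

(ii) *a distribution over packings certifying that $(x,3y/2)\in Q$.*

**Proof.** The ellipsoid method finds a point of a rational polyhedron, or declares it empty, in time polynomial in the dimension and the encoding length of its inequalities, given a separation oracle [13, Theorem 6.4.1]. Apply it to (6), with $(x,y)$ fixed.

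At each query, check the $O(n^2)$ explicit constraints and the at most $n$ test inequalities. Return a violated one if there is any. If there is none, the queried point is admissible. We then stop, and Theorem 4.6 gives (ii).

If no admissible point is found, the method declares (6) infeasible after polynomially many queries. All the oracle's answers are also correct for the subsystem formed by the explicit constraints and the returned inequalities. That subsystem is therefore infeasible too. It has polynomial size, and its projection on $(x,y)$ contains $Q$. Farkas' lemma gives (i). □

**Corollary 5.2** *The following can be computed in polynomial time.*

(i) *For a CND instance, a number $Z$ with $Z\le Z_Q\le3Z/2$.*

(ii) *For rejection costs $a\ge0$, a set $S$ and a packing of $S$ into $m$ modules such that*
$$\tfrac23\,m+a(K\setminus S)\le\min_{S'\subseteq K}\bigl(BP(S')+a(K\setminus S')\bigr).$$

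**Proof.** For (i), use one copy of (6) per arc, together with flow conservation. For (ii), minimize $y+\sum_k a_k(1-x_k)$ over one copy. In both cases the optimum $Z_R$ is a fraction whose encoding length has a known polynomial bound.

For a given $z$, the procedure of Theorem 5.1 either finds an admissible solution of cost at most $z$, or proves that $Z_R>z$. Bisect until the interval between the largest refuted value and the smallest accepted value contains at most one fraction of that encoding length. Find this fraction by continued fractions, if it exists, and test it too. We obtain an admissible solution of cost $Z\le Z_R$.

In (i), we have $Z_R\le Z_Q$. Keeping the flows and multiplying every $y_{ij}$ by $3/2$ gives a feasible solution of the program defining $Z_Q$. Hence $Z_Q\le3Z/2$.

In (ii), $Z_R$ is at most the stated minimum. Under the distribution of Theorem 4.6, the expected value of $\frac23m+a(K\setminus S)$ is at most $Z$. Choose the best outcome. □

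**Proposition 5.3** *Unless $\mathrm P=\mathrm{NP}$, the constant $3/2$ cannot be replaced by any $\rho<3/2$ in Theorem 5.1 or in Corollary 5.2(i).*

**Proof.** We use the standard reduction from Partition. For demands of total $2C$, it is NP-hard to distinguish $BP(K)=2$ from $BP(K)\ge3$.

At the point $(\chi^K,2)$, outcome (i) of Theorem 5.1 is impossible in the first case. In the second case, outcome (ii) with constant $\rho$ is impossible, because $f(\chi^K)\ge3>2\rho$.

For Corollary 5.2(i), take two nodes, unit costs, and all commodities going from one node to the other. Then $Z_Q=BP(K)$. The two cases give $Z\le2$ and $Z\ge3/\rho>2$, respectively. □

Theorem 2.3 shows that, for fixed $\rho<2$, a relaxation with ratio $\rho$ in the variables $(x,y)$ needs exponentially many inequalities in the worst case. Additional variables remove this obstruction.

We use the following theorem of Bazzi, Fiorini, Huang and Svensson [3]. For $0<\varepsilon<1$, every minimum knapsack set $\{z\in\{0,1\}^n:sz\ge d\}$ has a relaxation with integrality gap at most $2+\varepsilon$ for all nonnegative costs, given by an extended formulation of size $(1/\varepsilon)^{O(1)}n^{O(\log n)}$.

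**Corollary 5.4** *For $0<\varepsilon<1$, the polyhedron $Q$ has a relaxation with ratio at most $3/2+\varepsilon/4$, given by an extended formulation of size $(1/\varepsilon)^{O(1)}n^{O(\log n)}$.*

**Proof.** Put $\alpha=2+\varepsilon$ and $d_j=s(N_j)-b_j$. If $d_j\le0$, there are no inequalities (5), and Proposition 4.4 applies with $I=N_j$.

Otherwise, replace (5) by the requirement that $z=(1-x_k)_{k\in N_j}$ belong to the relaxation of [3] with demand $d_j$. The new system still contains $Q$ in its projection. By the gap bound, no nonnegative linear function separates $\alpha z$ from the dominant of the minimum knapsack polytope. Hence there is a random set $L\subseteq N_j$ with $s(L)\ge d_j$ and $\Pr(k\in L)\le\alpha z_k$.

Proposition 4.4 with $I=N_j\setminus L$ now gives $f\le2-1/\alpha\le3/2+\varepsilon/4$ on this piece. The other pieces are unchanged, and the convexity of $f$ completes the proof. □

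## References

[1] A. Atamtürk, D. Rajan. *On splittable and unsplittable flow capacitated network design arc-set polyhedra.* Mathematical Programming, vol. 92, pages 315–333, 2002.

[2] E. Balas. *Disjunctive programming: properties of the convex hull of feasible points.* Discrete Applied Mathematics, vol. 89, pages 3–44, 1998.

[3] A. Bazzi, S. Fiorini, S. Huang, O. Svensson. *Small extended formulation for knapsack cover inequalities from monotone circuits.* Theory of Computing, vol. 14, 2018.

[4] A. Benhamiche, A. R. Mahjoub, N. Perrot, E. Uchoa. *Capacitated Network Design using Bin-Packing.* Electronic Notes in Discrete Mathematics, vol. 41, pages 479–486, 2013.

[5] A. Benhamiche, A. R. Mahjoub, N. Perrot, E. Uchoa. *Unsplittable non-additive capacitated network design using set functions polyhedra.* Computers & Operations Research, vol. 66, pages 105–115, 2016.

[6] D. Bienstock, B. McClosky. *Tightening simple mixed-integer sets with guaranteed bounds.* Mathematical Programming, vol. 133, pages 337–363, 2012.

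[7] R. D. Carr, L. K. Fleischer, V. J. Leung, C. A. Phillips. *Strengthening integrality gaps for capacitated network design and covering problems.* Proceedings of SODA, pages 106–115, 2000.

[8] L. Epstein. *Bin packing with rejection revisited.* Algorithmica, vol. 56, pages 505–528, 2010.

[9] Y. Faenza, I. Malinović, M. Mastrolilli, O. Svensson. *On bounded pitch inequalities for the min-knapsack polytope.* arXiv:1801.08850, 2018.

[10] S. P. Fekete, J. Schepers. *New classes of fast lower bounds for bin packing problems.* Mathematical Programming, vol. 91, pages 11–31, 2001.

[11] A. Frangioni, B. Gendron. *0–1 reformulations of the multicommodity capacitated network design problem.* Discrete Applied Mathematics, vol. 157, pages 1229–1241, 2009.

[12] M. X. Goemans. *Worst-case comparison of valid inequalities for the TSP.* Mathematical Programming, vol. 69, pages 335–349, 1995.

[13] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization.* Springer, 1988.

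[14] R. Hoberg, T. Rothvoss. *A logarithmic additive integrality gap for bin packing.* Proceedings of SODA, 2017.

[15] W. G. Madow. *On the theory of systematic sampling, II.* Annals of Mathematical Statistics, vol. 20, pages 333–354, 1949.

[16] T. L. Magnanti, P. Mirchandani, R. Vachani. *The convex hull of two core capacitated network design problems.* Mathematical Programming, vol. 60, pages 233–250, 1993.

[17] S. Martello, P. Toth. *Lower bounds and reduction procedures for the bin packing problem.* Discrete Applied Mathematics, vol. 28, pages 59–70, 1990.

[18] T. Rothvoss. *The entropy rounding method in approximation algorithms.* Proceedings of SODA, 2012.

[19] D. Simchi-Levi. *New worst-case results for the bin-packing problem.* Naval Research Logistics, vol. 41, pages 579–585, 1994.
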